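# Inapproximability of Distances for Regular and Context-Free Probabilistic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variation distance between probabilistic languages is hard to compute exactly, but it is easy to approximate when the strings are short. This paper shows that without a bound on length even the coarsest approximation is intractable. Distinguishing a distance exponentially close to 0 from one exponentially close to 1 is NP-hard for probabilistic finite automata, PSPACE-hard for non-recursive probabilistic context-free grammars, and NEXP-hard for general ones. The last result unconditionally excludes a deterministic polynomial time approximation algorithm, answering a question of de la Higuera, Scicluna and Nederhof. We also show that such an algorithm does exist for a non-ambiguous grammar paired with a deterministic automaton.

*Key words:* Probabilistic Context-Free Grammars, Probabilistic Finite Automata, Variation Distance, Kullback-Leibler Divergence, Hardness of Approximation

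## 1 Introduction

Probabilistic grammars and automata are routinely replaced by simpler models, in speech recognition, natural language processing, computational biology and verification. Such a replacement is justified when the two distributions over strings are close. The variation distance, which is half the $L_1$ distance, is the largest error the replacement can cause in the probability of an event. A rough estimate of it is usually enough.

Nederhof and Satta [16] studied distances between a probabilistic context-free grammar and a probabilistic finite automaton. They gave algorithms for the $L_2$ distance and the Kullback-Leibler divergence under restrictions on ambiguity, and left the $L_1$ distance open. De la Higuera, Scicluna and Nederhof [6] then proved that exact threshold questions about several distances between grammars are undecidable. They observed that approximation is possible in principle, and asked whether it can be done in polynomial time.

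The known lower bounds do not settle whether a rough estimate is feasible. For automata, the $L_1$ distance is NP-hard [15,5] and #P-hard [13] to compute, and its comparison with a threshold is undecidable [13]. All of these results concern exact values or exponentially small errors. For acyclic automata, an inverse polynomial additive error can be achieved by sampling [13]. Recently, a randomized scheme with small *relative* error was obtained for weighted automata over a fixed tree, which covers strings of a given length [2]. One might therefore expect the restriction on length to be a technicality.

The main contribution of this paper is to show that the restriction is essential. We consider pairs of models promised to be either almost identical or almost disjoint. Deciding which is the case is NP-hard for automata, PSPACE-hard for non-recursive grammars, and NEXP-hard for general grammars. All models are proper and consistent, and the alphabet is binary. The bound for non-recursive grammars is tight under a standard derandomization hypothesis. In contrast, for a non-ambiguous grammar and a deterministic automaton, the setting of [16], we approximate the $L_1$ distance in deterministic polynomial time with no bound on length.

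Section 2 fixes notation, and Section 3 develops a construction common to all of the lower bounds. Sections 4, 5 and 6 apply it to automata, non-recursive grammars and general grammars. Section 7 presents the algorithm, and Section 8 discusses what remains open.

## 2 Preliminaries

Probabilistic context-free grammars (PCFGs) and probabilistic finite automata (PFAs) are defined as in [16], with rational probabilities written in binary. The size of a model $\mathcal G$ is $\|\mathcal G\|$. The probability of a string is the sum of the probabilities of its derivations or computations. All models are *proper*, meaning that the probabilities of the options at each choice sum to 1, and *consistent*, meaning that the probabilities of all strings sum to 1.

A PCFG is *non-ambiguous* if no string has two derivation trees. It is *non-recursive* if no nonterminal derives, in one or more steps, a sentential form containing that nonterminal.

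We often describe a PCFG by a sampling procedure. Given nonterminals for some distributions, a rational mixture of them needs one rule per component. A concatenation of independent samples, written $p\otimes q$, needs one rule. A concatenation of $j$ independent samples of $p$, written $p^{\otimes j}$, needs $\mathcal O(\log j)$ rules, by doubling. None of these operations introduces recursion or copies the given nonterminals.

For distributions $p$ and $q$ we define

$$d_V(p,q)=\tfrac12\sum_w|p(w)-q(w)|,\qquad A(p,q)=\sum_w\sqrt{p(w)q(w)},$$

$$\chi^2(p\,\|\,q)=\sum_w\frac{(p(w)-q(w))^2}{q(w)},\qquad KL(p\,\|\,q)=\sum_w p(w)\log\frac{p(w)}{q(w)},$$

where $\log$ has base 2. We use the standard inequalities

$$d_V\le\sqrt{1-A^2}\le\sqrt{2(1-A)},\qquad 2(1-A)\le\chi^2,\qquad -2\log A\le KL\le\chi^2\log e. \tag{1}$$

An instance of the *gap problem* consists of two models and an integer $m\ge2$ in unary. The models are promised to be either *close*, with $d_V\le2^{-m}$, or *far*, with $d_V\ge1-2^{-m}$. The task is to decide whether they are far.

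Each of our reductions works for every $m$, in time polynomial in $m$ and in the size of its input. The lower bounds therefore apply to approximation of $d_V$ within any fixed additive error below $1/2$, and within any polynomial factor.

## 3 Masking and repetition

In this section we construct two distributions that differ only in a faint signal. The signal is attached to samples from a distribution $U$, and these are mixed with samples from a distribution $V$ that carry none. Where $V$ is substantial, a signal of strength $\kappa$ takes about $\kappa^{-2}$ samples to detect. Where $V$ vanishes, it takes about $\kappa^{-1}$. A model can generate a number of samples between these two values.

Let $U$ and $V$ be distributions over binary strings of one common length. For $U(t)>0$, put $\lambda(t)=V(t)/U(t)$. Fix an integer $r\ge1$, let $\kappa=2^{-r}$, and define

$$\omega=U(\lambda=0),\qquad \nu=E_U\,\frac{\kappa}{\lambda+\kappa}.$$

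For every $K>0$ we have

$$\nu\le U(\lambda<1/K)+\kappa K. \tag{2}$$

We define distributions $T_0$ and $T_1$ over *blocks* $tz$, with $z\in\{0,1,?\}^r$. Each symbol of $z$ is coded by two bits, so that blocks are binary strings of one fixed length. Both distributions choose one of the following options, each with probability $1/2$.

- Draw $t$ from $V$, and draw $z$ uniformly from $\{0,1\}^r$.
- Draw $t$ from $U$. For $T_0$, draw a uniform string of even parity from $\{0,1\}^r$. For $T_1$, draw a uniform string from all of $\{0,1\}^r$. Obtain $z$ by replacing each bit independently by $?$ with probability $1/2$.

Any $r-1$ bits of a uniform string of even parity are uniform. Hence $T_0(tz)=T_1(tz)$ whenever $z$ contains $?$. For $z\in\{0,1\}^r$,

$$T_1(tz)=2^{-r-1}\bigl(V(t)+\kappa U(t)\bigr),\qquad T_0(tz)=T_1(tz)\pm2^{-r-1}\kappa U(t), \tag{3}$$

with the positive sign for even parity. It follows that

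$$\chi^2(T_0\,\|\,T_1)=\frac12\sum_t\frac{\kappa^2U(t)^2}{V(t)+\kappa U(t)}=\frac{\kappa\nu}{2}. \tag{4}$$

Let $N$ be a random non-negative integer. For $b\in\{0,1\}$, let $P_b$ be the distribution obtained by drawing $N$ and concatenating $N$ independent blocks from $T_b$. Define the non-decreasing function

$$\Phi(y)=1-E\,(1-y)^N,\qquad 0\le y\le1.$$

**Lemma 1** *We have $\Phi(\kappa\omega/4)\le d_V(P_0,P_1)\le\sqrt{2\,\Phi(\kappa\nu/4)}$.*

*Proof.* Consider the blocks with $\lambda(t)=0$ and with $z\in\{0,1\}^r$ of odd parity. By (3), they have total probability 0 under $T_0$ and $\kappa\omega/4$ under $T_1$. The event that such a block occurs gives the lower bound.

By (1) and (4), $A(T_0,T_1)\ge1-\kappa\nu/4$. The length of a string determines $N$, so

$$A(P_0,P_1)=E\,A(T_0,T_1)^N\ge1-\Phi(\kappa\nu/4).$$

The upper bound now follows from (1). ∎

We use three choices of $N$, each with a positive integer parameter $R$.

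(a) $N$ is geometric on $\{0,1,\dots\}$ with mean $R$. Then $\Phi(y)=Ry/(1+Ry)$. We put $\alpha=1$.

(b) $N=R$. Then $\Phi(y)=1-(1-y)^R$. Again we put $\alpha=1$.

(c) Let $C_0$ generate one block. For $1\le j\le k$, add the rules $C_j\to C_jC_j$ and $C_j\to C_{j-1}$, each with probability $1/2$. Let $N$ be the number of blocks generated by $R$ copies of $C_k$. We put $\alpha=2^{-k}$.

Nested critical recursion as in (c) is a known obstacle to the numerical analysis of PCFGs [8]. The generating function $F_j$ for the number of blocks derived from $C_j$ is the least non-negative solution of $F_j=(F_j^2+F_{j-1})/2$. Thus $1-F_j=\sqrt{1-F_{j-1}}$, and $F_k(1-y)=1-y^\alpha$. Taking $y=0$ shows that the grammar is consistent. We also obtain $\Phi(y)=1-(1-y^\alpha)^R$.

In all three cases,

$$\frac{Ry^\alpha}{1+Ry^\alpha}\le\Phi(y)\le Ry^\alpha .$$

Together with Lemma 1, this gives the criterion used in our reductions.

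**Lemma 2** *If $R(\kappa\omega/4)^\alpha\ge2^m$, then $P_0$ and $P_1$ are far. If $R(\kappa\nu/4)^\alpha\le2^{-2m-1}$, then they are close.*

It remains to bound the size of the models. Suppose $U$ and $V$ are given by acyclic PFAs. The parity of $z$ can be tracked with $\mathcal O(r)$ further states. Choice (a) is a loop through a state with stopping probability $1/(R+1)$. We thus obtain PFAs for $P_0$ and $P_1$ in time polynomial in the given automata, $r$ and $\log R$.

Suppose instead that $U$ and $V$ are given by non-recursive PCFGs. Let $X_{j,b}$ generate a uniform string of length $j$ and parity $b$, with erasures. For $j\ge2$, use the two rules

$$X_{j,b}\to X_{\lfloor j/2\rfloor,\,b'}\;X_{\lceil j/2\rceil,\,b\oplus b'},\qquad b'\in\{0,1\},$$

each with probability $1/2$. Let $X_{1,b}$ generate $b$ or $?$ with equal probability. Starting from $j=r$, only $\mathcal O(\log r)$ values of $j$ arise. For choices (b) and (c), we therefore obtain PCFGs in time polynomial in the given grammars, $\log r$, $\log R$ and $k$. For (b) they are non-recursive.

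## 4 Finite automata

Consider a formula in conjunctive normal form (CNF) with $n$ variables and $c$ clauses, none of them a tautology. Let $U$ be uniform over $\{0,1\}^n$. Let $V$ choose a clause uniformly and then a uniform assignment that falsifies it, in the manner of Karp and Luby [12]. Both distributions have acyclic PFAs and non-recursive PCFGs of polynomial size, and

$$\lambda(t)=0\ \text{ if $t$ satisfies the formula},\qquad \lambda(t)\ge1/c\ \text{ otherwise}. \tag{5}$$

**Theorem 3** *The gap problem for PFAs is NP-hard.*

*Proof.* Use choice (a), with $r=n+c+3m+1$ and $R=2^{r+n+m+2}$.

If the formula is satisfiable, then $\omega\ge2^{-n}$, so $R\kappa\omega/4\ge2^m$. Otherwise (2) and (5) give $\nu\le\kappa c$, so

$$R\kappa\nu/4\le2^{n+m-r}c\le2^{-2m-1}.$$

The theorem follows from Lemma 2. ∎

Every PFA can be written as a right-linear PCFG, so the theorem also applies to the grammar–automaton pairs of [16]. Note that the two extreme cases $d_V=0$ and $d_V=1$ are decidable in polynomial time for PFAs [20,4].

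The reduction also applies to the Kullback-Leibler divergence. We have $KL(P_0\,\|\,P_1)=R\cdot KL(T_0\,\|\,T_1)$, which is finite because $T_0\le2T_1$. By (1) and (4), it is at most $2^{-2m}\log e$ for an unsatisfiable formula. For a satisfiable one it is at least $-\log(1-d_V^2)\ge m-1$. The same two bounds hold for the reduction in the next section.

## 5 Non-recursive grammars

A computation in polynomial space can be exponentially long, so a random string spells it out with only doubly exponentially small probability. A non-recursive grammar cannot repeat an experiment often enough to observe such an event. We therefore double the length of the computation in stages, as in Savitch's theorem [18]. After each doubling, we use masking to restore the probability of success to its previous value. Repeated combination of independent samples also underlies the PSPACE-hardness of quadratic dynamical systems [1]. A grammar, however, cannot inspect the samples it generates, and the selection must take place in the likelihood ratio $\lambda$.

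We reduce from the following problem. A function $f:\{0,1\}^n\to\{0,1\}^n$ is given by a CNF with $c$ clauses expressing $y=f(x)$. Given also $x^*$ and $y^*$, decide whether the $2^n$-th iterate of $f$ maps $x^*$ to $y^*$. This is PSPACE-hard. Take a deterministic Turing machine with polynomial space and a unique, stationary accepting configuration, and let $f$ be its cell-by-cell update, extended arbitrarily to illegal cell contents. Each output bit depends on a bounded number of input bits, so the CNF has polynomial size.

Let $s\ge2n$ be an integer to be chosen later, and put

$$\gamma=2^{-s},\qquad K=c+s.$$

A *label* is a string $\ell=xy$ with $x,y\in\{0,1\}^n$. It is *correct* for a function $h$ if $y=h(x)$.

A *test for $h$ with error $\delta$* is a pair $(U,V)$ of distributions over strings $\ell u$ of one common length, with the following properties. First, $U(\ell u)=2^{-2n}B(u)$ for some distribution $B$, and $V$ vanishes wherever $U$ does. Second, the ratio $\lambda=V/U$ satisfies

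$$\bigl|U(\lambda=0\mid\ell)-\gamma\bigr|\le\delta\gamma\quad\text{and}\quad U(0<\lambda<1/K\mid\ell)\le\delta\gamma\qquad\text{for correct }\ell, \tag{6}$$

$$U(\lambda<1/K\mid\ell)\le\delta\gamma\qquad\text{for incorrect }\ell. \tag{7}$$

A test is represented by a non-recursive PCFG with nonterminals for $B$ and $V$.

To obtain a first test, apply the construction of Section 4 to the CNF with $K$ clauses stating that $y=f(x)$ and $u=0^s$. By (5), the result is a test for $f$ with error 0.

We now turn a test $(U,V)$ for $h$ into a test for $h\circ h$. A *trial* is a string $t=(xyu)(y'zu')$ consisting of two strings of the given test. The *label of the trial* is $xz$. Let $U_2=U\otimes U$. Let $D$ choose $i\le n$ uniformly and then sample $U_2$ conditioned on $y_i\ne y'_i$. Put

$$V_2=\tfrac13\,(V\otimes U+U\otimes V+D).$$

Writing $\Delta$ for Hamming distance, the ratio $\lambda_2=V_2/U_2$ is

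$$\lambda_2(t)=\tfrac13\Bigl(\lambda(xyu)+\lambda(y'zu')+\tfrac2n\,\Delta(y,y')\Bigr). \tag{8}$$

Let $\mu=\gamma^3$ and $J=2^{4n}\gamma^{-4}$, so that

$$J\mu\gamma^2=2^{4n}\gamma. \tag{9}$$

For $i\le2n$ and $b\in\{0,1\}$, define

$$W=(1-\mu)V_2+\mu U_2,\qquad W_{i,b}=(1-\mu)V_2+\mu\,U_2(\,\cdot\mid(xz)_i=b).$$

The new distribution $U'$ generates a uniform label $\ell$ followed by a sample of $B'=W^{\otimes J}$. The new distribution $V'$ chooses $(i,b)$ uniformly, generates a uniform label with $\ell_i\ne b$, and appends a sample of $W_{i,b}^{\otimes J}$.

All conditioning above is on one or two label bits, and these are uniform and independent of everything else. Each $J$-fold repetition needs $\mathcal O(n+s)$ rules. The construction therefore *adds* rules of total size polynomial in $n$ and $s$, independently of the size of the given test.

**Lemma 4** *Let $K\gamma\le\delta\le2^{-13n}$. If $(U,V)$ is a test for $h$ with error $\delta$, then $(U',V')$ is a test for $h\circ h$ with error $2^{13n}\delta$.*

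*Proof.* Since $W_{i,b}\le2W$, distribution $V'$ vanishes wherever $U'$ does. We verify (6) and (7).

Call a trial a *hit* if $y=y'=h(x)$, $z=h(y)$ and $\lambda_2(t)=0$. The label of a hit is correct for $h\circ h$. Each such label determines $y$ and $y'$. By (6) and (8),

$$U_2(\text{hit with a given correct label})=2^{-4n}\gamma^2(1+\theta),\qquad|\theta|\le3\delta. \tag{10}$$

We also have

$$U_2\bigl(\text{not a hit, and }\lambda_2<1/(3K)\bigr)\le6\delta\gamma^2. \tag{11}$$

To see this, condition on $x,y,y',z$, which leaves the two halves of the trial independent. By (8), the event requires $y=y'$, and $\lambda<1/K$ in both halves. Each half satisfies this inequality with probability at most $3\gamma$. As the trial is not a hit, at least one half must do so with an incorrect label or with $\lambda>0$. For a given half, this has probability at most $\delta\gamma$. Summing over the two halves gives (11).

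Define

$$g(t)=\frac{\mu U_2(t)}{W(t)}=\frac{\mu}{(1-\mu)\lambda_2(t)+\mu}.$$

Then $0\le g\le1$. Moreover, $g=1$ on hits, and $g\le3K\mu$ whenever $\lambda_2\ge1/(3K)$.

Fix a label $\ell$. Let $\sigma_i(t)$ be $-1$ if the label of $t$ agrees with $\ell$ in position $i$, and $+1$ otherwise. Then $W_{i,1-\ell_i}/W=1+\sigma_ig$. The ratio $\lambda'=V'/U'$ is therefore

$$\lambda'(\ell\,t_1\cdots t_J)=\frac1{2n}\sum_{i=1}^{2n}\ \prod_{j=1}^J\bigl(1+\sigma_i(t_j)g(t_j)\bigr). \tag{12}$$

Under $U'(\,\cdot\mid\ell)$, the trials $t_j$ are independent with distribution $W$. We show that those that are not hits have little effect on (12).

Let $a=W(\text{hit})$, let $v=E_W[g^2\,\mathbf 1_{\text{not a hit}}]$, and put $\eta=2^{4n}\delta\gamma$. There are $2^n$ correct labels, so (9) and (10) give $Ja\le2^{n+1}\gamma$. From (11),

$$v=\mu\,E_{U_2}[g\,\mathbf 1_{\text{not a hit}}]\le\mu(6\delta\gamma^2+3K\mu)\le9\mu\gamma^2\delta.$$

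Using $\gamma\le\delta\le2^{-13n}$, we obtain

$$(Ja)^2\le\eta,\qquad Jv\le9\eta,\qquad J(2a+v)\le\tfrac12. \tag{13}$$

Let $Y_i$ be the product of the factors $1+\sigma_i(t_j)g(t_j)$ over the trials that are not hits. Label bits are uniform under $U_2$, so $E_W[\sigma_ig]=\mu E_{U_2}[\sigma_i]=0$. Hence $\beta=E_W[\sigma_ig\,\mathbf 1_{\text{not a hit}}]$ satisfies $|\beta|\le a$. By independence,

$$E\,Y_i=(1+\beta)^J,\qquad E\,Y_i^2=(1+2\beta+v)^J.$$

By (13), $(1+2a+v)^J\le2$. The mean value theorem then gives $|E\,Y_i-1|\le2Ja$ and $\operatorname{Var}Y_i\le2Jv$. Consequently,

$$\Pr(Y_i<1/2)\le4\,E(Y_i-1)^2\le8Jv+16(Ja)^2\le88\eta.$$

Call the sequence $t_1\cdots t_J$ *typical* if it contains at most one hit and $Y_i\ge1/2$ for all $i$. Two or more hits occur with probability at most $(Ja)^2$. The sequence is thus atypical with probability at most $177n\eta$. For a typical sequence, (12) leaves three cases.

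- There is no hit. Then $\lambda'\ge1/2$.
- There is one hit, and its label differs from $\ell$ in some position $i$. The $i$-th product is $2Y_i\ge1$, so $\lambda'\ge1/(2n)$.
- There is one hit, and its label is $\ell$. Every product has a zero factor, so $\lambda'=0$.

Let $H_\ell$ be the event that some trial is a hit with label $\ell$. On typical sequences, $\lambda'=0$ if $H_\ell$ occurs, and $\lambda'\ge1/K$ otherwise. For incorrect $\ell$, event $H_\ell$ is impossible. For correct $\ell$, (9) and (10) give

$$|\Pr(H_\ell)-\gamma|\le3\delta\gamma+(Ja)^2\le2\eta.$$

Each of the three quantities in (6) and (7) is therefore at most $179n\eta\le2^{13n}\delta\gamma$. ∎

**Theorem 5** *The gap problem for non-recursive PCFGs is PSPACE-hard.*

*Proof.* Choose $s\ge2n$, polynomial in $n$, $c$ and $m$, such that

$$\delta=2^{13n^2}K\gamma\le2^{-2n-3m-4}.$$

Regard the test for $f$ as having error $K\gamma$, and apply Lemma 4 a total of $n$ times. This yields, in polynomial time, a test $(U,V)$ with error $\delta$ for the $2^n$-th iterate of $f$.

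Let $\ell^*=x^*y^*$. Let $D^*$ choose $i\le2n$ uniformly and sample $U$ conditioned on $\ell_i\ne\ell^*_i$. Put $V^*=(V+D^*)/2$, so that

$$\lambda^*=\frac{V^*}{U}=\frac\lambda2+\frac{\Delta(\ell,\ell^*)}{2n}.$$

Apply Section 3 to $(U,V^*)$, using choice (b) with $r=2s$ and $R=2^{m+2n+3}\gamma^{-3}$. Then $\kappa=\gamma^2$.

If $\ell^*$ is correct, (6) gives $\omega\ge2^{-2n-1}\gamma$. Hence $R\kappa\omega/4\ge2^m$.

Suppose $\ell^*$ is incorrect. The inequality $\lambda^*<1/(2K)$ requires $\ell=\ell^*$ and $\lambda<1/K$. By (2) and (7), $\nu\le\delta\gamma+2K\gamma^2\le4\delta\gamma$. Hence

$$R\kappa\nu/4\le2^{m+2n+3}\delta\le2^{-2m-1}.$$

The theorem follows from Lemma 2. ∎

This lower bound is unlikely to be improved. Consider the hypothesis that some language decidable in linear space requires circuits of size $2^{\Omega(n)}$ for all large $n$. It implies that, for every $L$, there is a generator with seed length $\mathcal O(\log L)$, computable in space $\mathcal O(\log L)$, that fools circuits of size $L$ with error $1/L$ [14].

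**Theorem 6** *Under this hypothesis, the gap problem for non-recursive PCFGs is PSPACE-complete.*

*Proof.* We have $d_V(p,q)=E_{p}\max\{0,\,1-q(w)/p(w)\}$. Binarize both grammars. Derivation trees have polynomial depth, so their nodes have addresses of polynomial length. Assign to each address its own polynomially long segment of a random tape, used to select a rule. The tape then defines a string $w$ whose distribution is within variation distance $1/100$ of $p$. The length of $w$ and any of its symbols can be found in polynomial space by a traversal of the tree.

The usual inside recursions for $p(w)$ and $q(w)$ have polynomial depth. They use only sums and products of non-negative numbers, and each term undergoes at most exponentially many roundings. Floating-point numbers of polynomial length therefore give relative error $1/100$, in polynomial space.

Thus $d_V$ is within $1/10$ of the acceptance probability of a polynomial space machine with two-way access to an exponentially long random tape. As a function of the tape, this machine is a circuit of exponential size. Replacing the tape by the output of the generator and enumerating all seeds decides the gap problem in polynomial space. ∎

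## 6 General grammars

With recursion, choice (c) supplies doubly exponentially many blocks. The parity gadget supplies a signal that is correspondingly faint, since a grammar can take $r$ to be exponential.

We reduce from the following NEXP-complete tiling problem [11]. The input consists of a finite set of tiles, horizontal and vertical compatibility relations, a corner tile, and $n\ge1$ in unary. The question is whether the square of side $2^n$ has a valid tiling with that corner.

Code each tile by $b$ bits, treating unused codes as tiles compatible with nothing. Written row by row, a square is a string of length $L=b\,4^n$. Following the classical encoding of invalid computations [19], we generate exactly the invalid squares with a non-recursive grammar of polynomial size.

We first note that a string can be padded with $j$ arbitrary units, divided in any way between its two sides, using polynomially many rules in $\log j$. Choose $\mathcal O(\log j)$ integers with sum $j$ whose subset sums cover $0,\dots,j$. For each integer, use two rules, which place that many units on the left or on the right. There are three kinds of invalid square.

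- A wrong corner is followed by $4^n-1$ arbitrary tiles.
- A horizontally incompatible pair is padded with $2^n-2$ tiles to form a row, and then with $2^n-1$ rows.
- A vertically incompatible pair, separated by $2^n-1$ arbitrary tiles, is padded with $2^n-1$ tiles to form two rows, and then with $2^n-2$ rows.

Give equal probabilities to the rules of each nonterminal, and let $V$ be the resulting distribution. Derivations have at most exponentially many steps. We can therefore compute an integer $L'$, of polynomial bit length, such that $V(t)\ge2^{-L'}$ for every invalid square $t$. Let $U$ be uniform over $\{0,1\}^L$.

**Theorem 7** *The gap problem for PCFGs is NEXP-hard. Consequently, no deterministic polynomial time algorithm approximates the variation distance between two PCFGs within any fixed additive error below $1/2$.*

*Proof.* Let $k$ be the least integer with $2^k\ge L+L'+2$. Use choice (c), with

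$$r=(3m+3)\,2^k,\qquad R=2^{4m+4}.$$

The two grammars can be constructed in polynomial time.

If a valid tiling exists, then $\omega\ge2^{-L}$. Hence $\kappa\omega/4\ge2^{-(3m+4)2^k}$, and

$$R(\kappa\omega/4)^\alpha\ge2^{4m+4}\cdot2^{-(3m+4)}=2^m.$$

Otherwise $\lambda\ge2^{-L'}$ everywhere, and (2) gives $\nu\le\kappa2^{L'}$. Hence $\kappa\nu/4\le2^{-(6m+5)2^k}$, and

$$R(\kappa\nu/4)^\alpha\le2^{4m+4}\cdot2^{-(6m+5)}=2^{-2m-1}.$$

Lemma 2 proves the first statement. The second follows because P $\ne$ NEXP, by the time hierarchy theorem. ∎

The combination of parity and repetition resembles the polarization lemma of Sahai and Vadhan [17]. There, both operations are applied polynomially many times by a circuit. Here the succinctness of grammars permits exponentially many parity bits and doubly exponentially many repetitions.

## 7 Non-ambiguous models

We now show that long strings and critical recursion do not cause hardness on their own. Let $\mathcal G$ be a non-ambiguous PCFG and $\mathcal M$ a deterministic PFA, with distributions $p$ and $q$. We assume that useless symbols and states have been removed, and that right-hand sides have length at most two [16, Section 3]. Below, *exponential* means at most $2^{P(\|\mathcal G\|+\|\mathcal M\|)}$ for a fixed polynomial $P$.

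For real $\tau$, define

$$Z(\tau)=\sum_{w:\;p(w)q(w)>0}p(w)^{1/2+\mathrm i\tau}\,q(w)^{1/2-\mathrm i\tau}.$$

Nederhof and Satta sum squared string probabilities by squaring the rule probabilities of a non-ambiguous grammar. We apply their idea with complex exponents, whose use for representing distances goes back at least to Fuglede [10].

Raise the probabilities of $\mathcal G$ to the power $1/2+\mathrm i\tau$, and those of $\mathcal M$ to the power $1/2-\mathrm i\tau$. Form the weighted intersection of [16, Section 3]. Its nonterminals are triples consisting of a grammar symbol and two states. Its trees are the trees of $\mathcal G$ annotated with a computation of $\mathcal M$ on the yield, with the weights multiplied. We absorb the triples for terminals into the rule weights. Each string has at most one derivation and one computation, so $Z(\tau)$ is the total weight of the complete trees, including the factors for the initial and final states.

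**Lemma 8** *Given $\tau$ to any requested precision, $Z(\tau)$ can be approximated in time polynomial in $\|\mathcal G\|$, $\|\mathcal M\|$, $\log(2+|\tau|)$ and the number of bits of precision.*

*Proof.* A *context* is a tree with one unexpanded nonterminal leaf. Fix the triple at the root and, for contexts, the triple at that leaf. We claim that for some exponential $C$, the complete trees with $j$ nodes have total absolute weight at most $Ce^{-j/C}$, and so do the contexts with $j$ nodes.

By determinism, each such tree is determined by its underlying tree in $\mathcal G$. By non-ambiguity, the latter is determined by its yield, which for a context is a pair of strings. We make three observations.

First, the probabilities in $\mathcal G$ of these trees sum to at most $j$. Indeed, once the preorder position of any unexpanded leaf is fixed, different trees are disjoint outcomes of the derivation process that skips that position.

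Second, non-ambiguity implies that no nonterminal derives just itself in one or more steps. If $\mathcal G$ has $n$ nonterminals, a complete subtree with empty yield therefore has height $\mathcal O(n)$. For the same reason, each non-branching path in the subtree spanned by the root, the terminals and the unexpanded leaf has length $\mathcal O(n)$. A tree with $l$ terminals thus has at most $2^{\mathcal O(n)}(l+1)$ nodes.

Third, from any state, $\mathcal M$ stops within $\|\mathcal M\|$ steps with at least inverse exponential probability. The computations of length $l$ from a given state therefore have total probability at most $C'e^{-l/C'}$, for some exponential $C'$. After enlarging $C'$, the same holds for pairs of computations of total length $l$.

The absolute weight of a tree is the square root of the product of its probabilities in $\mathcal G$ and in $\mathcal M$. The claim now follows from the three observations and the Cauchy–Schwarz inequality.

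We sum the complete trees according to their Strahler order, as in the analysis of Newton's method in [7]. A node without nonterminal children has order 0, and a node with one such child inherits its order. A node with two such children takes the larger of their orders, plus one if they are equal. A tree of order $k$ has at least $2^k$ nodes. By the claim, polynomially many orders suffice for the desired precision.

Let $z_k$ be the vector of total weights of trees of order $k$, indexed by the triple at the root. Splitting on the first rule gives a linear system

$$z_k=M_kz_k+b_k.$$

Matrix $M_k$ accounts for one child of order $k$ whose nonterminal sibling, if any, has smaller order. For $k\ge1$, vector $b_k$ accounts for two children of order $k-1$, and $b_0$ accounts for rules without nonterminal children. Their entries have degree at most two in $z_0,\dots,z_{k-1}$.

Each entry of $\sum_{j\ge0}M_k^j$ is a sum of weights of distinct contexts. By the claim, the series converges absolutely, and both $(I-M_k)^{-1}$ and $z_k$ have at most exponential norm. Each system therefore amplifies sufficiently small errors by at most an exponential factor. There are polynomially many systems, so polynomially many working bits suffice. ∎

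**Theorem 9** *For a non-ambiguous PCFG $\mathcal G$ and a deterministic PFA $\mathcal M$, the variation distance can be approximated within additive error $\epsilon$ in deterministic time polynomial in $\|\mathcal G\|$, $\|\mathcal M\|$ and $1/\epsilon$.*

*Proof.* Assume $\epsilon\le1/2$, and put $x(w)=\ln(p(w)/q(w))$. Summing over the strings with $p(w)q(w)>0$,

$$1-d_V(p,q)=\sum_w\min\{p(w),q(w)\}=\sum_w\sqrt{p(w)q(w)}\;e^{-|x(w)|/2}. \tag{14}$$

Let $\Lambda=\lceil2\ln(1/\epsilon)\rceil$, and let $\varphi$ be the $2\Lambda$-periodic function equal to $e^{-|x|/2}$ on $[-\Lambda,\Lambda]$. If $|x(w)|>\Lambda$, then $\sqrt{p(w)q(w)}\le\epsilon\max\{p(w),q(w)\}$. Replacing $e^{-|x|/2}$ by $\varphi(x)$ thus changes (14) by at most $2\epsilon$.

The Fourier coefficients of $\varphi$ are

$$c_j=\frac{2\Lambda\bigl(1-(-1)^je^{-\Lambda/2}\bigr)}{\Lambda^2+4\pi^2j^2}.$$

They are non-negative and sum to 1, and those with $|j|>\lceil\Lambda/\epsilon\rceil$ sum to at most $\epsilon$. Since $A(p,q)\le1$,

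$$\Bigl|\,1-d_V(p,q)-\sum_{|j|\le\lceil\Lambda/\epsilon\rceil}c_j\,Z(\pi j/\Lambda)\Bigr|\le3\epsilon.$$

Lemma 8 evaluates the sum within $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

The dependence on $1/\epsilon$ cannot be reduced to a polynomial in $\log(1/\epsilon)$ unless every function in #P is computable in polynomial time. This is because the exact distance is #P-hard already for product distributions [3]. For acyclic deterministic automata, a deterministic approximation with relative error was given in [9]. Theorem 9 has additive error, but it allows cycles and non-linear recursion.

## 8 Discussion

We have shown that the variation distance between succinctly described probabilistic languages admits no useful approximation in general. For grammars, deterministic polynomial time is excluded without any complexity assumption. For automata, the randomized schemes for strings of a given length cannot be extended to unrestricted lengths unless NP $\subseteq$ BPP. The hard instances generate very long strings, as they must if they are to defeat sampling, and they rely on ambiguity. For the non-ambiguous grammar and deterministic automaton considered by Nederhof and Satta, length is no obstacle.

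Two gaps remain. For automata, the problem is NP-hard by Theorem 3 and lies in PSPACE [13]. The construction of Section 5 does not close this gap, because it retains a pair $(i,b)$ at every level of nesting, and a direct translation would need exponentially many states. For the same reason, our PSPACE and NEXP bounds concern two grammars, whereas for a grammar and an automaton we prove only NP-hardness. Finally, we do not know an upper bound matching Theorem 7.
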